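# Exact condition numbers and constant-factor estimates for the Moore–Penrose inverse and the least squares problem with rank deficient structured matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Condition numbers (CNs) describe how accurately a quantity is determined by slightly inexact data. Ahmad and Khatun gave upper bounds for the structured mixed and componentwise CNs of the Moore–Penrose (M-P) inverse and of the minimum norm least squares (MNLS) solution, under rank-preserving relative perturbations of the parameters of a matrix. For continuously differentiable parameterizations, we express these CNs as maxima over a tangent cone and derive a linear programming bound that never exceeds theirs. For Cauchy–Vandermonde (CV) matrices of any rank, we obtain the CNs in closed form. For square $\{1,1\}$-quasiseparable (QS) matrices of any order and rank, in the QS or the tangent Givens-vector (GV) representation, we prove that the linear programming bound is at most four times the true CN. For nullity one the factor is two, which cannot be lowered. The earlier bounds can be too large by an arbitrary factor, already for $3\times3$ matrices of either class. For general affine parameterizations, approximating the CNs of the M-P inverse within any factor is NP-hard.

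## 1. Introduction

A CN records the largest first-order effect that errors in the data can have on the solution of a problem. The general theory goes back to Rice [12]; see also [2]. For sparse or badly scaled data, it is natural to measure the error in each datum relative to that datum. Measuring the output error in a norm then gives the mixed condition number (MCN), and measuring it entry by entry gives the componentwise condition number (CCN).

The M-P inverse $M^\dagger$ of $M\in\mathbb R^{m\times n}$ provides the MNLS solution $\mathbf x=M^\dagger\mathbf b$ of the least squares problem
$$\min_{z\in\mathbb R^n}\|Mz-\mathbf b\|_2 .$$
For matrices of full rank, Cucker, Diao and Wei [3] found the MCN and CCN of both $M^\dagger$ and $\mathbf x$. Rank deficient matrices were treated in [15] under perturbations that preserve the row and column spaces.

Rank-structured matrices, such as CV and QS matrices, are stored through $O(m+n)$ parameters, so the relevant errors are errors in these parameters. Dopico and Pomés obtained the corresponding CNs for eigenvalues [5] and nonsingular linear systems [6] with $\{1,1\}$-QS matrices. Multiple right-hand sides were considered in [11].

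The closest work is that of Ahmad and Khatun [1], who admit all small parameter perturbations that preserve the rank. Their main results [1, Theorems 3.6 and 3.12] are upper bounds for the MCN and CCN, which they specialize to CV and QS matrices. They obtain exact values only for full column rank. We know of no sharper results for this perturbation model.

This paper aims to find the actual size of these CNs in the rank deficient case. The difficulty lies in the lower bounds. The rank-preserving parameters need not form a manifold, and a direction that preserves the rank to first order need not be tangent to any rank-preserving curve. Known descriptions of tangent and normal cones to structured low-rank sets impose qualification conditions [10, 16]. Our results for CV and QS matrices need no such condition.

The contributions are as follows.

- We give exact expressions for the four CNs in every rank, and a linear programming bound that is at most the bound of [1] (Theorems 3.3 and 3.5). The new bound is exact, for instance, for entrywise perturbations of a matrix without zero entries.
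- For CV matrices of every rank, we evaluate the CNs in closed form (Theorem 4.3).
- For square $\{1,1\}$-QS matrices, in both representations, the linear programming bound is within a factor $4$ of the true CNs, and within a factor $2$ for nullity one (Theorems 5.6 and 5.8). This is the main result.
- The bounds of [1] admit no such guarantee, even with a factor depending on the order (Examples 6.1 and 6.2). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time estimate for the M-P inverse admits one for all affine parameterizations (Proposition 3.4).

Section 2 collects notation and tools. Section 3 treats general parameterized matrices, and Sections 4 and 5 treat CV and QS matrices. Section 6 contains examples, and Section 7 concludes.

## 2. Notation and preliminaries

Absolute values, inequalities and maxima of matrices are taken entrywise, and $\|A\|_{\max}=\max_{i,j}|A_{ij}|$. The symbol $\odot$ denotes the entrywise product. The quotient $A/B$ is entrywise, with zero entries of $B$ replaced by $1$ as in [1]. We write $\mathbf e_i$ for the coordinate vectors, $\mathbb B$ for the unit ball of the $\infty$-norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We put $\mathbf E=I-MM^\dagger$ and $\mathbf F=I-M^\dagger M$.

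For a $C^1$ matrix function $A(u)$ defined near $0\in\mathbb R^s$, let $\dot A(u)$ be its derivative at $0$ in the direction $u$. Null vectors always refer to $A(0)$.

**Definition 2.1.** Let $\Sigma(A)$ be the set of $u$ near $0$ with $\operatorname{rank}A(u)=\operatorname{rank}A(0)$. Its tangent cone $\mathcal T(A)$ consists of all limits of $u_j/t_j$ with $u_j\in\Sigma(A)$ and $t_j\downarrow0$. Its linearization is
$$\mathcal L(A)=\{u:\ \eta^\top\dot A(u)\xi=0\ \text{ for all left null vectors }\eta\text{ and right null vectors }\xi\}.$$
We call $A$ *regular* if $\Sigma(A)$ is a $C^1$ submanifold near $0$ whose tangent space at $0$ is $\mathcal L(A)$.

The next two lemmas are elementary facts of local geometry.

**Lemma 2.2.**

1. $u\in\mathcal L(A)$ if and only if every right null vector $\xi$ has a correction $\dot\xi$ with $A(tu)(\xi+t\dot\xi)=o(t)$.
2. $\Sigma(A\oplus B)=\Sigma(A)\cap\Sigma(B)$ and $\mathcal L(A\oplus B)=\mathcal L(A)\cap\mathcal L(B)$. Neither $\Sigma$ nor $\mathcal L$ changes on multiplying by invertible $C^1$ matrix functions or on passing to a Schur complement.
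3. $\mathcal T(A)\subseteq\mathcal L(A)$. If $A(0)$ is $m\times n$ of rank $r$ and $\mathcal L(A)$ has codimension $(m-r)(n-r)$, then $A$ is regular.

*Proof.* Both conditions in (1) say that $\dot A(u)\xi$ lies in the range of $A(0)$.

The direct sum rule for $\Sigma$ holds because the rank cannot drop near $0$, and the rule for $\mathcal L$ is immediate. In the derivative of $PAQ$, the terms containing $\dot P$ or $\dot Q$ are annihilated by the null vectors. This gives invariance under multiplication, and block elimination gives the statement on Schur complements.

For (3), let $Z$ be the Schur complement of an $r\times r$ submatrix that is nonsingular at $0$. Then $\Sigma(A)=Z^{-1}(0)$ and $\mathcal L(A)=\ker\dot Z$. The inclusion follows, and the implicit function theorem gives regularity. ∎

**Lemma 2.3.** Let $A(u,\theta)$ and $B(\theta,u')$ share only the scalar variable $\theta$. If $A$, $B$, $A|_{\theta=0}$ and $B|_{\theta=0}$ are regular, then so is $A\oplus B$.

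*Proof.* If $\theta$ does not vanish identically on $\mathcal L(A)$, or on $\mathcal L(B)$, then the two manifolds meet transversally in $(u,\theta,u')$-space, and the claim follows.

Otherwise $\Sigma(A|_{\theta=0})\times\{0\}$ is a submanifold of $\Sigma(A)$ with the same tangent space, so the two coincide near $0$. The same holds for $B$. Hence $\Sigma(A\oplus B)=\Sigma(A|_{\theta=0})\times\{0\}\times\Sigma(B|_{\theta=0})$, which has the required tangent space. ∎

We also use linear programming duality. For a subspace $\mathcal L\subseteq\mathbb R^p$ and $g\in\mathbb R^p$,
$$\max_{v\in\mathcal L\cap\mathbb B}|g^\top v|=\min_{y\in\mathcal L^\perp}\|g-y\|_1. \tag{2.1}$$

## 3. Exact MCN and CCN for general parameterized matrices

Let $M=M(\Psi)\in\mathbb R^{m\times n}$ have rank $r\ge1$ and depend in a $C^1$ way on $\Psi=(\psi_1,\dots,\psi_p)$. Put $M_v=M(\Psi+v\odot\Psi)$, and let $\Sigma,\mathcal T,\mathcal L$ refer to the function $v\mapsto M_v$. Thus $\|v\|_\infty\le\varepsilon$ describes the perturbations $|\Delta\Psi|\le\varepsilon|\Psi|$ used in the proofs of [1]. In particular, zero parameters stay zero.

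**Definition 3.1** (cf. [1]). Let $\Delta_v=M_v^\dagger-M^\dagger$. The structured MCN and CCN of $M^\dagger$ are
$$\mathscr M=\limsup_{\varepsilon\downarrow0}\ \sup_{v\in\Sigma\cap\varepsilon\mathbb B}\frac{\|\Delta_v\|_{\max}}{\varepsilon\|M^\dagger\|_{\max}},\qquad
\mathscr C=\limsup_{\varepsilon\downarrow0}\ \sup_{v\in\Sigma\cap\varepsilon\mathbb B}\frac1\varepsilon\left\|\frac{\Delta_v}{M^\dagger}\right\|_{\max}.$$
For $\mathbf x=M^\dagger\mathbf b\ne0$, the CNs $\mathscr M^{ls}$ and $\mathscr C^{ls}$ are defined in the same way, with $\mathbf x$ in place of $M^\dagger$ and $M_v^\dagger(\mathbf b+\Delta\mathbf b)-\mathbf x$ in place of $\Delta_v$. The supremum then also runs over $|\Delta\mathbf b|\le\varepsilon|\mathbf b|$.

### 3.1. The M-P inverse

Put $D_k=\psi_k\,\partial M/\partial\psi_k$ and
$$G_k=-M^\dagger D_kM^\dagger+M^\dagger M^{\dagger\top}D_k^\top\mathbf E+\mathbf FD_k^\top M^{\dagger\top}M^\dagger. \tag{3.1}$$
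Write $D(v)=\sum_kv_kD_k$ and $G(v)=\sum_kv_kG_k$. The bounds of [1, Theorem 3.6] are $\mathscr M\le\|\tilde{\mathcal X}\|_{\max}/\|M^\dagger\|_{\max}$ and $\mathscr C\le\|\tilde{\mathcal X}/M^\dagger\|_{\max}$, where
$$\tilde{\mathcal X}=\sum_{k=1}^p\Big(|M^\dagger D_kM^\dagger|+|M^\dagger M^{\dagger\top}D_k^\top\mathbf E|+|\mathbf FD_k^\top M^{\dagger\top}M^\dagger|\Big).$$
We start from the same classical expansion [8, 14]; see also [1, Lemma 3.5].

**Lemma 3.2.** As $v\to0$ in $\Sigma$, we have $\Delta_v=G(v)+o(\|v\|_\infty)$.

*Proof.* With $N=M_v$ and $H=N-M$, Wedin's identity [14] reads
$$N^\dagger-M^\dagger=-N^\dagger HM^\dagger+N^\dagger N^{\dagger\top}H^\top\mathbf E+(I-N^\dagger N)H^\top M^{\dagger\top}M^\dagger.$$
Here $H=D(v)+o(\|v\|_\infty)$, and $N^\dagger\to M^\dagger$ because the rank is constant. ∎

**Theorem 3.3.** Let
$$\mathcal X=\max_{v\in\mathcal T\cap\mathbb B}|G(v)|,\qquad \mathcal Y=\max_{v\in\mathcal L\cap\mathbb B}|G(v)|.$$
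Then
$$\mathscr M=\frac{\|\mathcal X\|_{\max}}{\|M^\dagger\|_{\max}},\qquad \mathscr C=\left\|\frac{\mathcal X}{M^\dagger}\right\|_{\max}. \tag{3.2}$$
Moreover,
$$\mathcal Y_{ij}=\min_{\Lambda\in\mathbb R^{m\times n}}\sum_{k=1}^p\big|(G_k)_{ij}-\langle\Lambda,\mathbf ED_k\mathbf F\rangle\big|,\qquad
\mathcal X\le\mathcal Y\le\sum_{k=1}^p|G_k|\le\tilde{\mathcal X}. \tag{3.3}$$
If the matrices $\mathbf ED_k\mathbf F$ span a space of dimension $(m-r)(n-r)$, then $\mathcal T=\mathcal L$ and $\mathcal X=\mathcal Y$.

*Proof.* Fix an entry $(i,j)$. Let $\varepsilon_\ell\downarrow0$ and $v_\ell\in\Sigma\cap\varepsilon_\ell\mathbb B$. Every limit point of $v_\ell/\varepsilon_\ell$ lies in the compact set $\mathcal T\cap\mathbb B$. By Lemma 3.2, $\limsup|(\Delta_{v_\ell})_{ij}|/\varepsilon_\ell\le\mathcal X_{ij}$.

Conversely, let $0\ne v\in\mathcal T\cap\mathbb B$, and let $v_\ell/t_\ell\to v$ with $v_\ell\in\Sigma$ and $t_\ell\downarrow0$. For $\varepsilon_\ell=\|v_\ell\|_\infty$, the same quotient tends to $|G(v)_{ij}|/\|v\|_\infty\ge|G(v)_{ij}|$. Taking maxima over the entries gives (3.2).

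Next, $\mathcal L=\{v:\mathbf ED(v)\mathbf F=0\}$, so $\mathcal L^\perp$ consists of the vectors $(\langle\Lambda,\mathbf ED_k\mathbf F\rangle)_k$. The formula for $\mathcal Y$ is therefore (2.1). The three inequalities follow from $\mathcal T\subseteq\mathcal L$, the choice $\Lambda=0$, and the triangle inequality. The last assertion is Lemma 2.2(3). ∎

**Remark 1.** The spanning condition holds for full column rank, where we recover [1, Theorem 3.9], and for full row rank. It holds in every rank when the parameters are the entries of $M$ and none of them is zero, since the $D_k$ then span $\mathbb R^{m\times n}$.

Each entry of $\mathcal Y$ is the value of a linear program in $p$ variables. In contrast, $\mathcal X$ is hard to estimate without information on the structure.

**Proposition 3.4.** For affine parameterizations with integer coefficients, it is NP-hard to distinguish $\mathscr M=\mathscr C=0$ from $\mathscr M=\mathscr C=2$.

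*Proof.* We reduce from the NP-complete problem PARTITION [9], which asks whether given positive integers $c_1,\dots,c_s$ satisfy $\sum\pm c_k=0$ for some signs. Take parameters $\psi_0,\dots,\psi_s$ with base value $1$, so that $v_k=\psi_k-1$, and let
$$M_v=\bigoplus_{k=1}^s\begin{bmatrix}1&v_k-v_0\\ v_k+v_0&0\end{bmatrix}\ \oplus\ \Big[\sum_{k=1}^sc_kv_k\Big].$$
The rank is preserved exactly when $v_k=\pm v_0$ for all $k$ and $\sum c_kv_k=0$. These equations also define $\mathcal T$.

If there is no partition, then $\mathcal T=\{0\}$ and both CNs vanish. Otherwise, (3.1) gives $G(v)=D(v)^\top$ on $\mathcal T$, so $\|G(v)\|_{\max}=2|v_0|$. All entries of $M^\dagger$ are $0$ or $1$, so both CNs equal $2$. ∎

### 3.2. The MNLS solution

Let $\mathbf r=\mathbf b-M\mathbf x$. The bounds of [1, Theorem 3.12] are $\mathscr M^{ls}\le\|\tilde{\mathcal X}^{ls}\|_\infty/\|\mathbf x\|_\infty$ and $\mathscr C^{ls}\le\|\tilde{\mathcal X}^{ls}/\mathbf x\|_\infty$, where
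$$\tilde{\mathcal X}^{ls}=\sum_{k=1}^p\Big(|M^\dagger D_k\mathbf x|+|M^\dagger M^{\dagger\top}D_k^\top\mathbf r|+|\mathbf FD_k^\top M^{\dagger\top}\mathbf x|\Big)+|M^\dagger||\mathbf b|.$$

**Theorem 3.5.** Let
$$\mathcal X^{ls}=\max_{v\in\mathcal T\cap\mathbb B}|G(v)\mathbf b|+|M^\dagger||\mathbf b|,$$
and define $\mathcal Y^{ls}$ in the same way with $\mathcal L$ in place of $\mathcal T$. Then
$$\mathscr M^{ls}=\frac{\|\mathcal X^{ls}\|_\infty}{\|\mathbf x\|_\infty},\qquad\mathscr C^{ls}=\left\|\frac{\mathcal X^{ls}}{\mathbf x}\right\|_\infty. \tag{3.4}$$
Moreover, $\mathcal X^{ls}\le\mathcal Y^{ls}\le\tilde{\mathcal X}^{ls}$ and
$$\mathcal Y^{ls}_i=\min_\Lambda\sum_{k=1}^p\big|(G_k\mathbf b)_i-\langle\Lambda,\mathbf ED_k\mathbf F\rangle\big|+(|M^\dagger||\mathbf b|)_i.$$
Under the spanning condition of Theorem 3.3, $\mathcal X^{ls}=\mathcal Y^{ls}$.

*Proof.* By Lemma 3.2, the change in $\mathbf x$ is $G(v)\mathbf b+M^\dagger\Delta\mathbf b+o(\varepsilon)$. The $i$th entry of $M^\dagger\Delta\mathbf b$ ranges over the interval with endpoints $\pm\varepsilon(|M^\dagger||\mathbf b|)_i$, independently of $v$. Now repeat the proof of Theorem 3.3 with $G_k\mathbf b$ in place of $G_k$. ∎

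We call the four numbers obtained by inserting $\mathcal Y$ and $\mathcal Y^{ls}$ into (3.2) and (3.4) the *linear programming bounds*.

## 4. Cauchy–Vandermonde matrices

For CV matrices the set $\Sigma$ can be written down, which leads to closed formulae.

**Definition 4.1.** Let $0\le l\le n$, and let the nodes $c_1,\dots,c_m$ and poles $d_1,\dots,d_l$ satisfy $c_i\ne d_j$ for all $i,j$. The CV matrix with these parameters has $i$th row
$$\Big(\tfrac1{c_i-d_1},\dots,\tfrac1{c_i-d_l},\,1,\,c_i,\dots,c_i^{\,n-l-1}\Big).$$

Partition $\{1,\dots,m\}$ into classes $I_1,\dots,I_{m'}$ of equal nodes, and $\{1,\dots,l\}$ into classes $J_1,\dots,J_{l'}$ of equal poles. Put $n'=l'+n-l$. The following fact is classical.

**Lemma 4.2.** The CV matrix has rank $\min\{m',n'\}$.

*Proof.* Delete the repeated rows and columns that come from equal nodes and equal poles. Let $Q(t)$ be the product of $t-d_j$ over the distinct poles. The remaining columns are the values of $n'$ independent functions in the $n'$-dimensional space $\{P/Q:\deg P<n'\}$. After a change of basis and a row scaling, we obtain an $m'\times n'$ Vandermonde matrix with distinct nodes. ∎

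**Theorem 4.3.** For a CV matrix, let $G_{c_i}$ and $G_{d_j}$ be the matrices (3.1), and put
$$\mathcal X_c=\sum_{\alpha=1}^{m'}\Big|\sum_{i\in I_\alpha}G_{c_i}\Big|+\sum_{j=1}^l|G_{d_j}|,\qquad
\mathcal X_d=\sum_{i=1}^m|G_{c_i}|+\sum_{\beta=1}^{l'}\Big|\sum_{j\in J_\beta}G_{d_j}\Big|.$$
Then $\mathscr M$ and $\mathscr C$ are given by (3.2) with
$$\mathcal X=\begin{cases}\mathcal X_c,&m'<n',\\ \mathcal X_d,&m'>n',\\ \max\{\mathcal X_c,\mathcal X_d\},&m'=n'.\end{cases}$$
The vector $\mathcal X^{ls}$ in (3.4) is obtained by replacing each $G_k$ by $G_k\mathbf b$ and adding $|M^\dagger||\mathbf b|$.

*Proof.* A small perturbation cannot decrease $m'$ or $n'$. It preserves $m'$ exactly when $v$ lies in the subspace $W_c$ of vectors that are constant on each class of equal nonzero nodes. Define $W_d$ in the same way for the poles. By Lemma 4.2, $\Sigma$ agrees near $0$ with $W_c$, $W_d$ or $W_c\cup W_d$ in the three cases, and this set is $\mathcal T$.

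A vector in $W_c\cap\mathbb B$ has one free coordinate in $[-1,1]$ for each class of nonzero nodes and one for each pole. Zero nodes have $G_{c_i}=0$. Hence the maximum of $|G(v)|$ on $W_c\cap\mathbb B$ is $\mathcal X_c$. The same argument applies to $W_d$ and to $G(v)\mathbf b$. ∎

## 5. Quasiseparable matrices

For QS matrices, $\mathcal T$ can be strictly smaller than $\mathcal L$ (Example 6.3). We show that every vector of $\mathcal L\cap\mathbb B$ is nevertheless a sum of four vectors of $\mathcal T\cap\mathbb B$. Subsection 5.1 treats the QS representation, Subsection 5.2 the GV representation, and Subsection 5.3 compares them.

### 5.1. CNs in the QS representation

**Definition 5.1** ([5, 7]). A QS representation of $M\in\mathbb R^{n\times n}$, $n\ge2$, consists of $7n-8$ real parameters such that
$$M_{ii}=d_i,\qquad M_{ij}=a_ie_{i-1}\cdots e_{j+1}b_j\ \ (i>j),\qquad M_{ij}=f_ig_{i+1}\cdots g_{j-1}h_j\ \ (i<j).$$
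Every $\{1,1\}$-QS matrix has one. Any of the parameters may vanish.

Set $a_1=e_1=g_1=h_1=0$ and $b_n=e_n=f_n=g_n=0$. We call an index $i$ a *site*, and the gap between sites $i$ and $i+1$ *cut* $i$.

We use the standard state-space form of a QS matrix [4, 7]. Let $K$ be the $3n\times3n$ matrix obtained from $S_1\oplus\dots\oplus S_n$, where
$$S_i=\begin{bmatrix}0&h_i&g_i\\ a_i&d_i&f_i\\ e_i&b_i&0\end{bmatrix},$$
by placing $-1$ in positions $(3i,3i+1)$ and $(3i+1,3i)$ for $i<n$, and $1$ in positions $(1,1)$ and $(3n,3n)$. For a vector $\xi$ with blocks $\xi_i=(z_i,x_i,w_i)$, put
$$y_i=a_iz_i+d_ix_i+f_iw_i,\qquad\lambda_i=(z_i,\ h_ix_i+g_iw_i),\qquad\rho_i=(e_iz_i+b_ix_i,\ w_i).$$
The middle rows of the blocks of $K\xi$ are the $y_i$. The other rows vanish exactly when
$$\lambda_1=0,\qquad\rho_i=\lambda_{i+1}\ \ (i<n),\qquad\rho_n=0.$$
These recurrences determine $z$ and $w$ uniquely from $x$, and they give $y=Mx$. Thus $M$ is a Schur complement of $K$ for all parameter values.

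By Lemma 2.2, we may compute $\Sigma$, $\mathcal T$ and $\mathcal L$ from the perturbed matrix $K(v)=K+\dot K(v)$. Note that $\dot K(v)$ is block diagonal and that $K^\top$ has the same form as $K$.

For subspaces $U,V\subseteq\mathbb R^2$, let $\mathcal N_{[j,k]}(v;U,V)$ be the space of $(\xi_j,\dots,\xi_k)$ that satisfy, with the parameters perturbed by $v$,
$$y_i=0\ \ (j\le i\le k),\qquad\rho_i=\lambda_{i+1}\ \ (j\le i<k),\qquad\lambda_j\in U,\qquad\rho_k\in V.$$
Define subspaces of $\mathbb R^2$ by
$$U_i=\rho_i\big(\mathcal N_{[1,i]}(0;\{0\},\mathbb R^2)\big),\qquad V_i=\lambda_{i+1}\big(\mathcal N_{[i+1,n]}(0;\mathbb R^2,\{0\})\big),\qquad U_0=V_n=\{0\}.$$

The *state* of a vector in $\mathbb R^{3n}$ at cut $i$ is the pair of its entries $3i+1$ and $3i$. For $\xi$ this is $(z_{i+1},w_i)$, and the states of the right null vectors of $K$ form $U_i\cap V_i$.

A cut is *active* if some right null vector and some left null vector of $K$ have nonzero states there. A *segment* is a maximal interval of sites joined by active cuts. It is *short* if it has one site and *long* otherwise. For a set $I$ of sites, $v_I$ agrees with $v$ on the parameters of these sites and vanishes elsewhere.

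**Lemma 5.2.**

1. If a right or left null vector has zero state at a cut, then its parts on the two sides of the cut, extended by zeros, are null vectors.
2. If cut $i$ is active, then $U_i=V_i$ and this space is a line.
3. If $v\in\mathcal L$ and $I$ is a segment, then $v_I\in\mathcal L$.

*Proof.* Extend by zeros a vector $\xi^-$ from the space defining $U_i$, with $\rho_i=(z,w)$. Then
$$K\xi^-=z\,\mathbf e_{3i}-w\,\mathbf e_{3i+1}. \tag{5.1}$$
For a vector from the space defining $V_i$, with $\lambda_{i+1}=(z,w)$, the same formula holds with the opposite sign. This proves (1) for right null vectors, and transposition gives it for left null vectors.

At an active cut, multiply these formulae by a left null vector with nonzero state. This shows that $U_i$ and $V_i$ lie in one line. Their intersection is nonzero, so (2) follows.

Let cut $i$ be inactive, and let $\eta,\xi$ be left and right null vectors. One of them has zero state at cut $i$. Replacing it by its part on $[1,i]$, and using (1) and $v\in\mathcal L$, gives $\eta^\top\dot K(v_{[1,i]})\xi=0$. Hence $v_{[1,i]}\in\mathcal L$, and taking differences gives (3). ∎

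Let $\mathcal L'$ be the space of $v$ with $\dot K(v)\xi=0$ for all right null vectors $\xi$. Let $\mathcal L''$ be the space of $v$ with $\eta^\top\dot K(v)=0$ for all left null vectors $\eta$. Since $K(v)$ is affine in $v$, these perturbations preserve the right or the left null space. Therefore
$$\mathcal L'\cup\mathcal L''\subseteq\mathcal T. \tag{5.2}$$

Let $C_i\subseteq\{1,2,3\}$ be the set of positions in block $i$ at which some right null vector is nonzero. Define $R_i$ in the same way from the left null vectors.

**Lemma 5.3.** Let $v\in\mathcal L\cap\mathbb B$ be supported on site $i$. Suppose that the submatrix $S_i(R_i,C_i)$ is zero or empty, or that $\{i\}$ is a short segment. Then $v=v'+v''$, where $v'\in\mathcal L'\cap\mathbb B$ and $v''\in\mathcal L''\cap\mathbb B$ are supported on site $i$.

*Proof.* We omit the index $i$, and write $v_a$ for the component of $v$ belonging to $a$, and so on. Divide the parameters into the groups $\{a,e\}$, $\{h,g\}$, $\{b\}$, $\{d\}$, $\{f\}$. Each group lies in one row or one column of $S$.

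If a group has no nonzero entry in $R\times C$, then its nonzero entries all lie in columns outside $C$, or all lie in rows outside $R$. In the first case, assign its components of $v$ to $v'$. Otherwise assign them to $v''$. These contributions lie in $\mathcal L'$ and $\mathcal L''$, respectively. This finishes the proof if $S(R,C)$ has no nonzero entry.

Now let $\{i\}$ be a short segment and $S(R,C)\ne0$. If $1\in R$, then $i>1$ and a left null vector has nonzero state at the inactive cut $i-1$. All right null vectors then have zero state there, so $1\notin C$ and $(S\xi_i)_1=w_{i-1}=0$. The same reasoning applies to the index $3$ and to $K^\top$. Hence $R\cap C\subseteq\{2\}$, and the blocks of all null vectors satisfy
$$(S\xi_i)_j=0\quad(j\in R),\qquad(\eta_i^\top S)_k=0\quad(k\in C). \tag{5.3}$$

By (5.3), no row or column of $S(R,C)$ has exactly one nonzero entry. Since $|R|+|C|\le4$, this submatrix is
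$$\begin{bmatrix}a&d\\e&b\end{bmatrix}\quad\text{or}\quad\begin{bmatrix}h&g\\d&f\end{bmatrix},$$
with four nonzero entries. The groups outside it have already been assigned.

Consider the first case. Choose null vectors that are nonzero throughout $R$ and $C$, respectively. By (5.3), the four nonzero products $(\eta_i)_jS_{jk}(\xi_i)_k$ have zero row and column sums. The condition $v\in\mathcal L$ therefore gives $v_e-v_a=v_b-v_d=:\delta$. For $\mu\in[0,1]$, split these four components as
$$\begin{aligned}&v'_a=v'_d=-(1-\mu)\delta,&&v'_e=v'_b=\mu\delta,\\ &v''_a=v''_e=\mu v_a+(1-\mu)v_e,\qquad&&v''_d=v''_b=\mu v_d+(1-\mu)v_b.\end{aligned} \tag{5.4}$$
The part $v'$ scales the rows of the submatrix, and $v''$ scales its columns. By (5.3), $v'\in\mathcal L'$ and $v''\in\mathcal L''$. For $\mu=\frac12$, both lie in $\mathbb B$.

The second case is the transpose of the first: replace $a,e,b$ by $h,g,f$ and exchange $v'$ and $v''$. ∎

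On a long segment $I=[j,k]$, the null vectors must be allowed to move. For each cut $i$ with $j\le i<k$, let $P_i(\theta_i)$ parameterize the lines near $P_i(0)=U_i=V_i$ by a smooth local coordinate $\theta_i$. At the two ends, use the fixed subspaces $P_{j-1}=U_{j-1}$ and $P_k=V_k$.

For $i\in I$, the space $\mathcal N_{[i,i]}(v;P_{i-1},P_i)$ is the kernel of a small matrix $B_i$. If $P_{i-1}=\{\tau z+\sigma w=0\}$ and $P_i=\{\sigma'z+\tau'w=0\}$ are lines, then
$$B_i=\begin{bmatrix}\tau&\sigma h_i&\sigma g_i\\ a_i&d_i&f_i\\ \sigma'e_i&\sigma'b_i&\tau'\end{bmatrix}. \tag{5.5}$$
If $P_{i-1}=\mathbb R^2$, delete the first row. If $P_{i-1}=\{0\}$, so that $z_i=0$, delete the first column and put $\sigma=1$. Treat $P_i$ in the same way, using the third row and column. At most one deletion occurs, because site $i$ is adjacent to an active cut.

**Lemma 5.4.** For a long segment $I$, the matrix function $\bigoplus_{i\in I}B_i$ of the variables $(v_I,\theta)$ is regular.

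*Proof.* We show that each $B=B_i$ is regular, and that it remains regular when one or both of its variables $\theta$ are fixed at zero. Lemma 2.3 then gives the result by induction on the number of sites, the induction being applied both with the last variable $\theta$ free and with it fixed at zero.

Regularity does not depend on the choice of coordinate on the lines. If $P_{i-1}$ is a line and $\sigma(0)\ne0$, normalize $\sigma\equiv1$ and use $\tau-\tau(0)$ as the coordinate. If $\sigma(0)=0$, normalize $\tau\equiv1$, use $\sigma$ as the coordinate, and call the line *exceptional*. For a fixed line the coordinate is the constant $0$. Do the same with $\sigma',\tau'$. Recall that each QS parameter either vanishes identically or stays nonzero.

Suppose that cut $i-1$ is active. By Lemma 5.2(2),
$$\lambda_i\big(\mathcal N_{[i,i]}(0;\mathbb R^2,V_i)\big)=V_{i-1}=P_{i-1}(0).$$
This has the following consequence.

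$(*)$ The first row of $B(0)$ is a combination of the other rows, and $B(0)$ has a right null vector with $\lambda_i\ne0$.

The mirror statement holds if cut $i$ is active. So both the rows and the columns of $B(0)$ are dependent. Hence $B(0)$ is either $3\times3$ of rank $2$, or has rank at most $1$.

*Case 1: $B(0)$ is $3\times3$ of rank $2$.* If $\mathcal L(B)$ is a proper subspace, Lemma 2.2(3) applies. Suppose that it is the whole space. Let $\eta$ and $\xi=(z,x,w)$ span the left and right null spaces of $B(0)$.

If $\theta_{i-1}$ were a free variable, the derivative of $\eta^\top B\xi$ with respect to it would be $\eta_1z$, or $\eta_1(h_ix+g_iw)$ for an exceptional line. By $(*)$, this is nonzero, which is a contradiction. The same applies to $\theta_i$, so both lines are fixed.

Differentiating with respect to the seven parameters gives $\eta_\alpha B_{\alpha\beta}(0)\xi_\beta=0$ except possibly at $(1,1)$ and $(3,3)$. It holds there too, because these products have zero row sums. Thus $B$ vanishes identically on $\operatorname{supp}\eta\times\operatorname{supp}\xi$. If either support is a single index, then $B$ has an identically zero row or column. Otherwise it has an identically zero $2\times2$ submatrix. In both cases $\det B\equiv0$, so $\Sigma(B)$ is a full neighbourhood of $0$ and $B$ is regular.

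*Case 2: $\operatorname{rank}B(0)\le1$ and one of the lines is exceptional.* By symmetry, let it be $P_{i-1}$. The first row of $B(0)$ is the first coordinate vector, so all other columns of $B(0)$ vanish. In particular, if $P_i$ is a line, then $\tau'(0)=0$ and $\sigma'=1$. The Schur complement of the entry $(1,1)$ is
$$\begin{bmatrix}-\sigma a_ih_i&-\sigma a_ig_i\\-\sigma e_ih_i&\tau'-\sigma e_ig_i\end{bmatrix},$$
with the last row or column omitted if it was deleted from $B$.

Each of $\sigma,\tau'$ is a coordinate or the constant $0$. After removing trivial equations, nonvanishing factors and repetitions, at most the equations $\sigma=0$ and $\tau'=\sigma e_ig_i$ remain. The remaining equations have independent differentials, and these differentials define $\mathcal L(B)$. So $B$ is regular.

*Case 3: $\operatorname{rank}B(0)\le1$ and no line is exceptional.* Now $\sigma=\sigma'=1$ in (5.5), and each entry of $B$ is constant or depends on a variable of its own. Only $\tau$ and $\tau'$ can vanish at $0$ without vanishing identically. If $B(0)=0$, regularity is immediate. Otherwise the nonzero entries of $B(0)$ fill a rectangle.

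Suppose that $\tau$ is variable and $\tau(0)=0$. By $(*)$, the first row and the first column of $B(0)$ are combinations of the other rows and columns. So $B_{\alpha\beta}(0)\ne0$ for some $\alpha,\beta\ne1$. The product $B_{1\beta}B_{\alpha1}$ vanishes at $0$, and hence identically. The corresponding $2\times2$ minor is therefore $\tau B_{\alpha\beta}$, which forces $\tau=0$ on both $\Sigma(B)$ and $\mathcal L(B)$. The same holds for $\tau'$.

We may thus assume that $B$ vanishes identically outside the rectangle. Inside it, put $u_{\alpha\beta}=\log(B_{\alpha\beta}/B_{\alpha\beta}(0))$. Each of these is a coordinate or the constant $0$. Both $\Sigma(B)$ and $\mathcal L(B)$ are given by the linear equations
$$u_{\alpha\beta}+u_{\alpha'\beta'}=u_{\alpha\beta'}+u_{\alpha'\beta}.$$
So $B$ is regular. ∎

Perturbations on consecutive long segments can interact at higher order. The next lemma shows that an unperturbed long segment between them prevents this.

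**Lemma 5.5.** Number the long segments from left to right, and let $\Omega$ be the union of those with odd numbers, or of those with even numbers. If $v\in\mathcal L$, then $v_\Omega\in\mathcal T$.

*Proof.* Fix a long segment $I=[j,k]\subseteq\Omega$. By Lemmas 5.2(3) and 2.2(1), every right null vector $\xi$ has a correction with
$$K\dot\xi+\dot K(v_I)\xi=0.$$
Outside $I$, the vector $\dot\xi$ satisfies the unperturbed homogeneous equations. Its states at cuts $j-1$ and $k$, when these cuts exist, therefore lie in $U_{j-1}$ and $V_k$.

Let $j\le i<k$, and let $\varphi(\xi)$ be the state of $\dot\xi$ at cut $i$, taken modulo $U_i$. This is well defined and linear in $\xi$, because two corrections differ by a null vector.

If $\xi$ has zero state at cut $i$, split it as $\xi^-+\xi^+$ by Lemma 5.2(1). A correction of $\xi^-$ satisfies the homogeneous equations to the right of the cut, so its state lies in $V_i=U_i$. Likewise, the state of a correction of $\xi^+$ lies in $U_i$. Thus $\varphi(\xi)=0$.

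It follows that $\varphi$ induces a linear map $U_i\to\mathbb R^2/U_i$. Such a map is a tangent vector $\dot\theta_i$ to the manifold of lines at $U_i$. For every right null vector $\xi$, the state of $\xi+t\dot\xi$ at cut $i$ then lies within $O(t^2)$ of $P_i(t\dot\theta_i)$.

For $i\in I$, every right null vector of $B_i(0)$ extends to one of $K$, by the definitions of $U_{i-1}$ and $V_i$. The $i$th block of $\xi+t\dot\xi$ satisfies the equations of $B_i$ at $(tv_I,t\dot\theta)$ up to $O(t^2)$. Lemma 2.2(1) gives $(v_I,\dot\theta)\in\mathcal L(B_i)$ for all $i\in I$. By Lemma 5.4, there is a curve through $0$ with velocity $(v_I,\dot\theta)$ along which every $B_i$ has constant rank.

Choose such a curve for each long segment in $\Omega$, and leave all other parameters and lines fixed. We obtain $v(t)=tv_\Omega+o(t)$ and a line $P_i(t)$ at every active cut. It remains to prove that $v(t)\in\Sigma$.

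Break $[1,n]$ into *pieces* at all active cuts. To a piece $[j,k]$ attach the space $\mathcal N_{[j,k]}(v(t);P_{j-1}(t),P_k(t))$, where $P_0=P_n=\{0\}$. A site of a long segment is an end site of its piece. If two different sites of a piece belong to long segments, those segments are consecutive. So each piece contains at most one site of $\Omega$.

We claim that each attached space has constant dimension. If the piece misses $\Omega$, the space does not depend on $t$. If the piece is a single site $i\in\Omega$, the space is $\ker B_i$.

Suppose next that $j\in\Omega$ and $j<k$. Then $j$ is the last site of its segment, the sites $j+1,\dots,k$ are unperturbed, and $P_k(t)=V_k$. Restriction to site $j$ maps the attached space onto $\mathcal N_{[j,j]}(v(t);P_{j-1}(t),V_j)=\ker B_j$. The kernel of this restriction is $\mathcal N_{[j+1,k]}(0;\{0\},V_k)$, which does not depend on $t$. The case $k\in\Omega$ is symmetric, and the claim follows.

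Map the direct sum of the attached spaces to $\bigoplus_{i\text{ active}}P_i(t)$ by taking the differences $\rho_i-\lambda_{i+1}$. The kernel of this map is $\ker K(v(t))$. At $t=0$ the map is onto: if a right null vector has nonzero state at an active cut $i$, then its part on $[1,i]$ maps to a generator of the summand $P_i(0)$.

The domain and the target have constant dimensions, so $\dim\ker K(v(t))\ge\dim\ker K$. Since the rank cannot drop near $0$, we have $v(t)\in\Sigma$ for small $t$. ∎

**Theorem 5.6.** For every QS representation of a nonzero matrix $M\in\mathbb R^{n\times n}$,
$$\tfrac14\,\mathcal Y\le\mathcal X\le\mathcal Y,\qquad\tfrac14\,\mathcal Y^{ls}\le\mathcal X^{ls}\le\mathcal Y^{ls}.$$
Hence each of $\mathscr M,\mathscr C,\mathscr M^{ls},\mathscr C^{ls}$ lies between one quarter of its linear programming bound and the bound itself. If $\operatorname{rank}M=n-1$, then $\frac14$ can be replaced by $\frac12$. If all cuts are active, the bounds are exact.

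*Proof.* Let $v\in\mathcal L\cap\mathbb B$. By Lemma 5.2(3), Lemma 5.3 applies to the restriction of $v$ to each short segment. Summing over these segments gives
$$v=v'+v''+v_{\rm odd}+v_{\rm even}, \tag{5.6}$$
where $v'\in\mathcal L'\cap\mathbb B$, $v''\in\mathcal L''\cap\mathbb B$, and the last two terms are the restrictions of $v$ to the odd and even long segments.

By (5.2) and Lemma 5.5, all four terms lie in $\mathcal T\cap\mathbb B$. Since $G$ is linear, $|G(v)|\le4\mathcal X$. Thus $\mathcal Y\le4\mathcal X$, and in the same way $\mathcal Y^{ls}\le4\mathcal X^{ls}$. The upper bounds were proved in Section 3. If all cuts are active, then $v=v_{\rm odd}$, so $\mathcal T=\mathcal L$.

Now let $\operatorname{rank}M=n-1$. If $\mathcal L\ne\mathbb R^p$, then $\mathcal T=\mathcal L$ by Lemma 2.2(3). If $\mathcal L=\mathbb R^p$, testing the definition of $\mathcal L$ on coordinate vectors shows that no $S_i(R_i,C_i)$ has a nonzero entry. Lemma 5.3 then applies at every site, and two terms suffice in (5.6). ∎

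**Remark 2.** Theorem 5.6 reduces the estimation of $\mathscr M^{ls}$ and $\mathscr C^{ls}$ to $n$ linear programs in $7n-8$ variables, and that of $\mathscr M$ and $\mathscr C$ to $n^2$ such programs. For rational data this takes polynomial time. The segments are needed only in the proof.

### 5.2. CNs in the GV representation

The GV representation is due to Vandebril, Van Barel and Mastronardi [13]. We use its tangent form from [5].

**Definition 5.7.** The tangent GV representation has the $5n-6$ parameters $b_i,d_i,f_i$ and $t_i,t_i'$, the last two for $2\le i\le n-1$. It represents the matrix of Definition 5.1 with $a_n=h_n=1$ and
$$a_i=(1+t_i^2)^{-1/2},\qquad e_i=t_ia_i,\qquad h_i=(1+t_i'^2)^{-1/2},\qquad g_i=t_i'h_i.$$

We relate relative GV perturbations $u$ and relative QS perturbations $v$ by two smooth maps that fix $0$ and preserve the represented matrix. We give the formulae for the lower triangle. Those for the upper triangle are the same with $h,g,f,t'$ in place of $a,e,b,t$. The diagonal components are unchanged.

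The map $v=\iota(u)$ is given by $v_{b_i}=u_{b_i}$, $v_{a_n}=0$ and
$$1+v_{a_i}=\Big(\frac{1+t_i^2}{1+t_i^2(1+u_{t_i})^2}\Big)^{1/2},\qquad1+v_{e_i}=(1+u_{t_i})(1+v_{a_i}).$$
Its derivative $J$ at $0$ acts site by site, and
$$(Ju)_{a_i}=-e_i^2u_{t_i},\qquad(Ju)_{e_i}=a_i^2u_{t_i}. \tag{5.7}$$

For the map $u=\pi(v)$, denote the perturbed QS parameters by tildes. Put $\gamma_n=\tilde a_n$ and $\gamma_i=(\tilde a_i^2+\gamma_{i+1}^2\tilde e_i^2)^{1/2}$. The parameters $\tilde a_i/\gamma_i$, $\gamma_{i+1}\tilde e_i/\gamma_i$ and $\gamma_{i+1}\tilde b_i$ represent the same matrix and are in GV form. They correspond to
$$1+u_{t_i}=\gamma_{i+1}\frac{1+v_{e_i}}{1+v_{a_i}},\qquad1+u_{b_i}=\gamma_{i+1}(1+v_{b_i}). \tag{5.8}$$

We have $\pi\circ\iota=\mathrm{id}$. The derivatives of $\iota$ and $\pi$ map each tangent cone into the other. Together with the chain rule, this gives
$$u\in\mathcal T_{GV}\iff Ju\in\mathcal T_{QS},\qquad u\in\mathcal L_{GV}\iff Ju\in\mathcal L_{QS}. \tag{5.9}$$

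**Theorem 5.8.** All conclusions of Theorem 5.6 hold, with the same constants, for the tangent GV representation.

*Proof.* Let $u\in\mathcal L_{GV}\cap\mathbb B$, and decompose $v=Ju$ as in the proof of Theorem 5.6. By (5.9), it suffices to choose all terms in $J\mathbb B$.

Restriction to a set of sites preserves $J\mathbb B$. So does the assignment of whole groups in Lemma 5.3, because it keeps $\{a,e\}$ together and $\{h,g\}$ together.

Only the splitting (5.4) remains. There $e_i\ne0$, so $2\le i\le n-1$, and we take $\mu=a_i^2$. By (5.7), $\delta=u_{t_i}$ and $v''_a=v''_e=0$. Thus the whole perturbation of $t_i$ goes to $v'$. Since $|\delta|\le1$, the $d$- and $b$-components of both parts are at most $1$ in modulus. For the transposed splitting, take $\mu=h_i^2$. ∎

### 5.3. Comparisons between the CNs

In [1], the two representations and the unstructured case are compared through their upper bounds. We can now compare the CNs themselves. The subscript "un" refers to the parameterization by the entries.

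**Proposition 5.9.** For a tangent GV representation and the QS representation that it defines,
$$\mathcal X_{GV}\le\mathcal X_{QS}\le n\,\mathcal X_{GV},\qquad\mathcal X_{QS}\le n\,\mathcal X_{\rm un}.$$
The same inequalities hold for $\mathcal X^{ls}$, and hence for all four CNs.

*Proof.* Suppose that a $C^1$ map $\Phi$ with $\Phi(0)=0$ converts perturbations in a first parameterization into perturbations in a second one, preserving the matrix. Then $\dot\Phi\,\mathcal T_1\subseteq\mathcal T_2$, and $\dot\Phi$ preserves the value of $G$. So $\mathcal X_1\le\|\dot\Phi\|_\infty\mathcal X_2$. For $\mathcal X^{ls}$, the same holds with the factor $\max\{1,\|\dot\Phi\|_\infty\}$.

By (5.7), $\|J\|_\infty\le1$. For $v\in\mathbb B$ we have $\dot\gamma_n=v_{a_n}$ and $\dot\gamma_i=a_i^2v_{a_i}+e_i^2(v_{e_i}+\dot\gamma_{i+1})$, so $|\dot\gamma_{i+1}|\le n-i$. Then (5.8) gives $\|\dot\pi\|_\infty\le n$. Finally, each entry of $M$ is a product of at most $n$ QS parameters, which gives the last inequality. ∎

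## 6. Examples

The following examples are evaluated analytically. In the first two, all four CNs stay bounded as $t\to\infty$, while all four bounds of [1] tend to infinity. Both use $\mathbf b=(1,-1,1)^\top$. In both, $\mathbf r=(1,-1,0)^\top$, $\mathbf E=\frac12\mathbf r\mathbf r^\top$, and $\mathbf x$ is the third column of $M^\dagger$.

When $M^\dagger$ has no zero entries, we have
$$\mathscr M\le\mathscr C,\qquad\mathcal X^{ls}\le(\mathscr C+1)|M^\dagger||\mathbf b|. \tag{6.1}$$

**Example 6.1.** Take the $3\times3$ Vandermonde matrix with nodes $(t,t,1)$. By Lemma 4.2, rank-preserving perturbations keep the first two nodes equal. For nodes $(1/s,1/s,c)$,
$$M^\dagger=Y\begin{bmatrix}s^2/2&s^2/2&0\\0&0&1\end{bmatrix},\qquad Y(s,c)=\begin{bmatrix}s^2&s&1\\1&c&c^2\end{bmatrix}^\dagger,\qquad Y(0,1)=\frac12\begin{bmatrix}-1&1\\-1&1\\2&0\end{bmatrix}.$$
The matrix $Y$ is analytic near $(0,1)$, and $Y_{32}=-s(Y_{22}+sY_{12})$. So every entry of $M^\dagger$ is a power of $s$ times a nonvanishing analytic function. Hence $\mathscr C=O(1)$ and $|M^\dagger||\mathbf b|\le O(1)|\mathbf x|$. By (6.1), all four CNs are bounded.

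For the first node, $D_1=\mathbf e_1q^\top$ with $q=(0,t,2t^2)^\top$. We find $M^{\dagger\top}q=(0,0,-t/2)^\top+O(1)$ and $(M^\dagger M^{\dagger\top}q)_1=-t/4+O(1)$. Thus $\tilde{\mathcal X}_{11}\ge t/8-O(1)$ and $\tilde{\mathcal X}^{ls}_1\ge t/4-O(1)$. Since $M^\dagger$ and $\mathbf x$ are bounded, all four bounds of [1] grow at least linearly.

**Example 6.2.** For $t\ge1$, let
$$M=\begin{bmatrix}t&t&0\\t&t&0\\0&1&1\end{bmatrix},\qquad M^\dagger=\frac16\begin{bmatrix}2/t&2/t&-2\\1/t&1/t&2\\-1/t&-1/t&4\end{bmatrix}.$$
Use the QS representation with $a_i=h_i=1$ and $e_2=g_2=0$, or the GV representation with $t_2=t_2'=0$.

A small perturbation preserves the rank exactly when the first two rows stay proportional. For such a matrix, multiplying these rows by $t$ divides the first two columns of the M-P inverse by $t$. Therefore $\mathscr C$ does not depend on $t$. Also $|M^\dagger||\mathbf b|\le3|\mathbf x|$, so all four CNs are bounded by (6.1).

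The parameter $d_1$ has $D_{d_1}=t\,\mathbf e_1\mathbf e_1^\top$, and $(M^\dagger M^{\dagger\top})_{11}\ge\frac19$. Hence $\tilde{\mathcal X}_{11}\ge t/18$ and $\tilde{\mathcal X}^{ls}_1\ge t/9$. All four bounds of [1] are at least $t/12$.

**Example 6.3.** This example shows that the factor $2$ for nullity one is best possible. For small $s>0$, let
$$M=\begin{bmatrix}1&1&0&0\\1&1&s&0\\0&0&1&1\\0&0&1&1\end{bmatrix},\qquad
M^\dagger=\begin{bmatrix}1/2&0&0&0\\1/2&0&0&0\\-1/s&1/s&0&0\\1/s&-1/s&1/2&1/2\end{bmatrix}.$$
Use either representation with $a_i=h_i=1$ and $e_i=g_i=0$. Take $\mathbf b=(2s^2,\,2s^2+s,\,2,\,-2)^\top$, so that $\mathbf x=(s^2,s^2,1,-1)^\top$ and $\mathbf r=(0,0,2,-2)^\top$.

The determinant of $M_v$ is the product of the determinants of its two diagonal blocks. With $H=D(v)$, their differentials are
$$\delta_1=H_{11}+H_{22}-H_{12}-H_{21},\qquad\delta_2=H_{33}+H_{44}-H_{34}-H_{43}.$$
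Thus $\mathcal L=\mathbb R^p$ and $\mathcal T=\{\delta_1\delta_2=0\}$. The two forms involve disjoint sets of parameters. Each has maximum $\omega$ on $\mathbb B$, where $\omega=6$ for the QS representation and $\omega=4$ for the GV representation.

Substitution in (3.1) gives
$$(G(v)\mathbf b)_1=-\frac{\delta_1+\delta_2}{s}+O(s^2),\qquad(G(v)\mathbf b)_2=\frac{\delta_1-\delta_2}{s}+O(s^2).$$
The first two entries of $|M^\dagger||\mathbf b|$ equal $s^2$, and the last two entries of $\mathcal Y^{ls}$ are $O(s^{-2})$. Hence, as $s\to0$,
$$\mathscr C^{ls}\sim\omega s^{-3},\qquad\|\mathcal Y^{ls}/\mathbf x\|_\infty\sim2\omega s^{-3}.$$

## 7. Conclusion

The structured MCN and CCN of the M-P inverse and of the MNLS solution are determined by the tangent cone to the set of rank-preserving parameters. For CV matrices this gives closed formulae in every rank. For square $\{1,1\}$-QS matrices, in both representations, linear programs determine the CNs within a factor $4$, whatever the order, the rank or the pattern of zero parameters.

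By Example 6.3, the best constant in Theorems 5.6 and 5.8 lies between $2$ and $4$; we have not determined it. We also leave open whether the exact QS values can be computed in polynomial time, and whether a constant factor holds for higher quasiseparable orders.
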